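\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\msg}{\mathbf{m}}
\newcommand{\good}{\mathit{good}}
\newcommand{\believes}{\ \mathbf{believes}\ }
\newcommand{\sees}{\ \mathbf{sees}\ }
\newcommand{\said}{\ \mathbf{said}\ }
\newcommand{\controls}{\ \mathbf{controls}\ }
\newcommand{\fresh}{\mathbf{fresh}}
\newcommand{\key}[1]{\stackrel{#1}{\leftrightarrow}}
\newcommand{\pkey}[1]{{\stackrel{#1}{\mapsto}}\,}
\newcommand{\sent}{\mathsf{sent}}
\newcommand{\recv}{\mathsf{recv}}
\newcommand{\extr}{\mathsf{extract}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{A Short Proof of a Corrected Soundness Theorem\\
for an Epistemic Translation of BAN Logic}
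\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern, van der Meyden, and Pucella translated BAN logic into a logic of
knowledge, time, and probability, and announced that nine BAN inference
rules become valid in suitable systems of Dolev-Yao agents. We give a
short, self-contained proof of a corrected form of their theorem. Eight of
the rules are proved under the original hypotheses. The ninth, the
message-meaning rule, is false with the definitions as printed, as a system
with a single run shows. We prove it when the receiver's inability to forge
``from''-fields limits what it can extract as well as what it can send,
assuming that strings parse uniquely and that every string received was
sent. The proof needs one lemma, which concerns the origin of ciphertexts.
\end{abstract}

\section{Introduction}

The inference rules of BAN logic \cite{BAN} have long been easier to use
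than to justify. Halpern, van der Meyden, and Pucella \cite{HMP} (HMP below)
proposed to justify them by translation into a logic whose operators
already have a standard meaning. Their main result \cite[Theorem~2]{HMP}
asserts that the translations of nine rules, R1--R9, are valid in systems
of Dolev-Yao agents, with extra hypotheses on the agents for R1 and R3.
The proof is deferred to a full version, which we have not been able to
locate.

In this paper, we show that little is needed for the proof. The operator
for belief can be removed from the rules, all at once, because a union of
two null sets is null. After that, seven rules take a line or two, and R3
is an application of perfect recall. For the message-meaning rule R1, we
look at the first transmission that contains the relevant ciphertext. One
lemma identifies the sender, and the same lemma shows that the sender knew
what it was saying. We use no induction on BAN formulas, no normal form for
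Dolev-Yao derivations, and no result of HMP.

We do not prove the theorem exactly as printed, because its clause for R1
is false. HMP forbid a nonforging agent to \emph{send} a ciphertext of its
own making with someone else's name in the ``from''-field, but allow it to
\emph{extract} one. An agent holding a shared key therefore ``sees'' every
formula encrypted in its partner's name, even if nothing has been sent. The
correction is to apply the restriction to extraction too. With this change,
and with two conventions made explicit (strings parse uniquely, and strings
that are received were sent), we prove R1. Rules R2--R9 need neither the
change nor the conventions. We also give a second repair, which under the
same two conventions keeps HMP's nonforging agents and alters the
translation of $\mathbf{sees}$ instead.

\section{The Logic}\label{s:logic}

We recall the part of HMP's framework that the theorem involves.

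\subsection{Syntax}

There are finitely many agents. An \emph{atom} is a key, a nonce, a
plaintext, an agent name, or a formula. \emph{Messages} are built from atoms
by pairing $(\msg,\msg')$ and encryption $\{\msg\}_k$. Each key $k$ has an
inverse $k^{-1}$, which equals $k$ if $k$ is symmetric. What agents transmit
are \emph{strings}, which encode messages.

The primitive formulas include $\good$, $\sent_a(s)$, $\recv_a(s)$,
$\extr_a(\msg)$, $[\msg]=s$, and $s\sqsubseteq s'$, where $a$ is an agent and
$s,s'$ are strings or string variables. Formulas are closed under the
Boolean connectives, quantification over strings, knowledge $K_a$,
probability statements $\Pr_a(\varphi)\ge\alpha$, and temporal operators.
We need $\bigcirc$ (at the next time), $\ominus$ (at the previous time, if
any), $\circledS$ (at the previous time, which exists), $\boxminus$ (at all
times up to now), and $\blacklozenge$ (at some time up to now). We write
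$K_a^0\varphi$ for $K_a(\Pr_a(\varphi)\ge1)$, and $\new_a(y)$ for
$\neg\sent_a(y)\land\bigcirc\sent_a(y)$.

\subsection{Semantics}

A system $\I$ has a set of \emph{runs}. A \emph{point} $(r,m)$ is a run and
a time $m\in\mathbb{N}$, and a formula is \emph{valid} if it holds at all
points. Agent $a$'s local state $r_a(m)$ lists its initial state and, for
each of the rounds $1,\dots,m$, the send and receive events of $a$ in that
round. Round $t+1$ lies between times $t$ and $t+1$. The formulas
$\sent_a(s)$ and $\recv_a(s)$ say that a corresponding event is in the local
state. Thus $\new_a(y)$ holds at $(r,t)$ iff $a$ sends $y$ for the first time
in round $t+1$. The proposition $\good$ marks a chosen set of runs.

Write $(r,m)\sim_a(r',m')$ if $r_a(m)=r'_a(m')$. This forces $m=m'$ and
$r_a(t)=r'_a(t)$ for all $t\le m$; the latter property is \emph{perfect
recall}. The formula $K_a\varphi$ holds at $(r,m)$ if $\varphi$ holds at all
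points $(r',m)\sim_a(r,m)$. Quantifiers are interpreted by substituting
concrete strings, so a bound variable keeps its value under $K_a$.

The runs are partitioned into cells, each with a probability measure. At
$(r,m)$, agent $a$'s probability is the measure of the cell of $r$,
conditioned on $a$'s local state at time $m$. As this semantics requires, we
take these conditional probabilities to be defined. Call a set of runs
\emph{null} if it meets each cell in a set of measure $0$. Then
\begin{equation}\label{e:null}
K_a^0\varphi \text{ holds at } (r,m) \quad\text{iff}\quad
\{r' : (r',m)\sim_a(r,m),\ \varphi\text{ fails at }(r',m)\}\text{ is null.}
\end{equation}

Strings have a pairing function $(s,s')$, common to all runs, and an
encryption function $E_r(s,k)$, which depends on the run $r$. Its values are
the \emph{ciphertexts} of $r$. The encoding $[\msg]_r$ of a message is given
by letting atoms stand for themselves and setting
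\[
[(\msg,\msg')]_r=([\msg]_r,[\msg']_r),\qquad
[\{\msg\}_k]_r=E_r([\msg]_r,k).
\]
Let $\sqsubseteq_r$ be the least reflexive and transitive relation under
which $s$ and $s'$ lie below $(s,s')$, and $s$ lies below $E_r(s,k)$. We read
$s\sqsubseteq_r s'$ as ``$s$ \emph{occurs in} $s'$''. In run $r$, the formula
$s\sqsubseteq s'$ means $s\sqsubseteq_r s'$, and $[\msg]=s$ means
$[\msg]_r=s$.

For R1, and only for R1, we use two conventions.
\begin{itemize}
\item[(U)] In each run, atoms, pairs, and ciphertexts form disjoint sets of
strings, and pairing and encryption are injective as functions of their two
arguments.
\item[(D)] A string received in some round was sent by some agent in that
round or an earlier one.
\end{itemize}
We take these to be HMP's intent, although they do not state them in full.
They postulate uniqueness and distinctness for the ciphertexts that encode
messages, and speak of a pairing function and of message-passing
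systems.\footnote{We also correct two evident misprints, which matter only
for R1. HMP's definition of $\sqsubseteq_r$ lists the left component of a pair
twice, and their condition on the strings that an agent sends names the
sender itself as the recipient. We use both components and all recipients.}

\section{Soundness of the Translation}

\subsection{The BAN Rules}

BAN formulas have the forms $i\believes F$, $i\controls F$, $i\sees\msg$,
$i\said\msg$, $\fresh(\msg)$, $i\key{k}j$ ($k$ is a symmetric key shared by
$i$ and $j$), and $\pkey{k}j$ ($k$ is the public key of $j$). BAN messages are
like those above, except that they contain BAN formulas, and an encryption
$\{\msg^l\}_k$ carries an agent name $l$ as its ``from''-field. The rules are
in Figure~\ref{f:rules}.

\begin{figure}[ht]
\[
\begin{array}{lll}
&\text{premises}&\text{conclusion}\\\hline
\text{R1}& i\believes j\key{k}i,\quad i\sees\{F^l\}_k & i\believes j\said F\\
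\text{R2}& i\believes j\said(F,F') & i\believes j\said F\\
\text{R3}& i\believes\fresh(F),\quad i\believes j\said F
   & i\believes j\believes F\\
\text{R4}& i\believes j\controls F,\quad i\believes j\believes F
   & i\believes F\\
\text{R5}& i\sees(F,F') & i\sees F\\
\text{R6}& i\believes j\key{k}i,\quad i\sees\{F^l\}_k & i\sees F\\
\text{R7}& i\believes\pkey{k}i,\quad i\sees\{F^l\}_k & i\sees F\\
\text{R8}& i\believes\fresh(F) & i\believes\fresh((F,F'))\\
\text{R9}& i\believes i\key{k}j & i\believes j\key{k}i\\\hline
\end{array}
\]
\caption{The rules. $F$ and $F'$ are BAN formulas, and $l\ne i$ in R1, R6,
and R7.}\label{f:rules}
\end{figure}

\subsection{The Translation}

A BAN message $\msg$ is translated to $\msg^M$ by replacing each formula $F$
in it by $F^T$, and each encryption $\{\msg_1^l\}_k$ by $\{(\msg_1^M,l)\}_k$.
In particular, $F^M$ is the atom $F^T$. Fix $\tau\in\mathbb{N}$, the number of
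steps that count as recent, and let $B_i\varphi$ abbreviate
$\neg K_i^0\neg\good\land K_i^0(\good\rimp\varphi)$. HMP's translation is:
\begin{align*}
(i\believes F)^T &= B_iF^T\\
(i\controls F)^T &= \bigl(K_i^0(\good\rimp F^T)\Leftrightarrow F^T\bigr)\\
(i\sees\msg)^T &= K_i\,\extr_i(\msg^M)\\
(i\key{k}j)^T &= \extr_i(k)\land\extr_j(k)\land
   \textstyle\bigwedge_{a\ne i,j}\neg\extr_a(k)\\
(\pkey{k}j)^T &= \extr_j(k^{-1})\land
   \textstyle\bigwedge_{a\ne j}\neg\extr_a(k^{-1})\\
(j\said\msg)^T &= \exists x,y\,\bigl([\msg^M]=x\land
   \blacklozenge\circledS(\new_j(y)\land K_j(x\sqsubseteq y))\bigr)\\
\fresh(\msg)^T &= \exists x\,\bigl([\msg^M]=x\land{\ominus}^{\tau}
   \textstyle\bigwedge_a{\boxminus}\neg\exists y\,
   (\new_a(y)\land x\sqsubseteq y)\bigr).
\end{align*}
The last two formulas are easier to use in words. At a point $(r,m)$, with
$x=[\msg^M]_r$:
\begin{itemize}
\item $(j\said\msg)^T$ holds iff $\new_j(y)\land K_j(x\sqsubseteq y)$ holds at
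$(r,t)$ for some $y$ and some $t<m$;
\item $\fresh(\msg)^T$ holds iff there are no $a$, $y$, and $0\le t\le m-\tau$
such that $\new_a(y)\land x\sqsubseteq y$ holds at $(r,t)$.
\end{itemize}
We say that an instance of a rule is \emph{valid} in $\I$ if, at every point,
its translated premises imply its translated conclusion.

\subsection{The Theorem and Its Proof}

Let $G_a(r,m)$ be the least set $S$ of strings such that
\begin{enumerate}
\item $S$ contains the \emph{starting strings}: all agent names, all
formulas, the strings in $a$'s initial state, and those that $a$ has received
by time $m$ in $r$;
\item $(s,s')\in S$ iff $s,s'\in S$;
\item if $E_r(s,k),k^{-1}\in S$, then $s\in S$;
\item if $s,k\in S$, then $E_r(s,k)\in S$.
\end{enumerate}
Define $N_a(r,m)$ in the same way, but with condition~4 restricted to strings
$s$ of the form $(s',a)$. These are HMP's sets $\mathit{can\_generate}_a$ and
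$\mathit{can\_generate}^{\mathrm{NF}}_a$. Both grow with $m$, and
$N_a\subseteq G_a$. HMP assume that if $(r,m)\sim_a(r',m)$, then
$E_r(s,k)=E_{r'}(s,k)$ in each of two cases:
\[
\text{(a) } E_r(s,k),\,k^{-1}\in G_a(r,m);\qquad\qquad
\text{(b) } s,k\in G_a(r,m).
\]

An agent $a$ \emph{extracts from} a family of sets $Z(r,m)$ if
$\extr_a(\msg)$ holds at $(r,m)$ exactly when $[\msg]_r\in Z(r,m)$. It
\emph{sends from} $Z$ if $\new_a(y)$ at $(r,t)$ implies $y\in Z(r,t)$. We
consider three kinds of agent. The first two are HMP's, and the third is our
correction of the second.
\[
\begin{array}{l|cc}
&\text{extracts from}&\text{sends from}\\\hline
\text{Dolev-Yao}&G_a&G_a\\
\text{nonforging}&G_a&N_a\\
\text{strictly nonforging}&N_a&N_a
\end{array}
\]
Call $\I$ a \emph{Dolev-Yao system} if (a) and (b) hold, initial states
contain only keys and nonces, and every agent is of one of these kinds. This
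covers all the systems in HMP's theorem: their hypothesis of ``no additional
prior information beyond guesses'' allows an initial state just the public
keys, the agent's private keys and nonces, and finitely many guessed keys and
nonces. We write $X_a$ for the family, $G_a$ or $N_a$, from which $a$
extracts. Every agent also sends from $X_a$.

Two more hypotheses of HMP concern R3. The system \emph{maintains goodness}
if $\good\rimp\neg K_a^0\neg\good$ is valid for all $a$. Agent $j$ is
\emph{honest} if it is nonforging (we also allow strictly nonforging) and,
for each BAN formula $F$, the following is valid:
\[
\exists x,y\,\bigl([F^M]=x\land\new_j(y)\land K_j(x\sqsubseteq y)\bigr)\ \rimp\
K_j^0\textstyle\bigwedge_{0\le d\le\tau}\bigcirc^dF^T.
\]

\begin{theorem}\label{t:main}
In a Dolev-Yao system:
\begin{enumerate}
\item[\rm(i)] all instances of {\rm R2} and {\rm R4--R9} are valid;
\item[\rm(ii)] an instance of {\rm R3} is valid if the system maintains
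goodness and $j$ is honest;
\item[\rm(iii)] an instance of {\rm R1} is valid if {\rm(U)} and {\rm(D)} hold
and $i$ is strictly nonforging.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) contain HMP's claims for R2--R9. Their claim for R1 has
``nonforging'' where (iii) has ``strictly nonforging'', and is refuted in
Section~\ref{s:subtle}. Our one lemma says that an agent holds a ciphertext
only if it was given the ciphertext or can make it.

\begin{lemma}\label{l:origin}
In a Dolev-Yao system satisfying {\rm(U)}, let $Z$ be $G_a(r,t)$ or
$N_a(r,t)$. Suppose that $E_r(s,k)$ occurs in a member of $Z$, but in no
string that $a$ has received by time $t$ in $r$. Then $s,k\in Z$. If $Z$ is
$N_a(r,t)$, then moreover $s$ has the form $(s',a)$.
\end{lemma}

\begin{proof}
Let $c=E_r(s,k)$, and suppose that the conclusion fails. By (U), no
application of the encryption condition for $Z$ to members of $Z$ yields $c$.
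Let $Z'$ consist of the members of $Z$ in which $c$ does not occur.

Again by (U), $c$ occurs in no atom, occurs in a pair only if it occurs in a
component, and occurs in $E_r(u,h)\ne c$ only if it occurs in $u$. So $Z'$
contains the starting strings, and is closed under pairing and under the
encryption condition for $Z$. It is also closed under projection and
decryption, since these return a string that occurs in the one being taken
apart. The minimality of $Z$ gives $Z'=Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Rules R5--R7 have the conclusion $K_i\,\extr_i(F^M)$. This is valid, since
$F^M$ is a formula and hence a starting string at every point.
(Proposition~\ref{p:messages} treats arbitrary messages in place of $F$.)

For the other rules, we first remove the outer operators. If
$\good\land\varphi\land\psi\rimp\chi$ is valid, then so is
\[
B_i\varphi\land K_i^0(\good\rimp\psi)\ \rimp\ B_i\chi .
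\]
Indeed, the conjunct $\neg K_i^0\neg\good$ is inherited from $B_i\varphi$,
and the set in (\ref{e:null}) for $\good\rimp\chi$ lies in the union of the
null sets for $\good\rimp\varphi$ and $\good\rimp\psi$. Each of $B_i\psi$ and
$K_i\psi$ implies $K_i^0(\good\rimp\psi)$, and for rules with one premise we
take $\psi=\mathit{true}$. Thus we may delete the leading $B_i$ or $K_i$ from
the premises and the conclusion, and check what remains at a point $(r,m)$
where $\good$ holds. Let $x=[F^M]_r$.

\step{R9 and R4.} The formula $(i\key{k}j)^T$ is symmetric in $i$ and $j$.
The formula $B_jF^T$ implies $K_j^0(\good\rimp F^T)$, which together with
$(j\controls F)^T$ implies $F^T$.

\step{R2 and R8.} In every run, $(x,x')\sqsubseteq y$ implies
$x\sqsubseteq y$. So a witness that $j$ said $(F,F')$ is a witness that $j$
said $F$, and a witness against the freshness of $(F,F')$ is one against the
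freshness of $F$.

\step{R3.} Since $j$ said $F$, the formula $\new_j(y)\land K_j(x\sqsubseteq y)$
holds at $(r,t)$ for some $y$ and $t<m$. Since $F$ is fresh, $m-t<\tau$.
Honesty now gives $K_j^0\bigcirc^{m-t}F^T$ at $(r,t)$. By perfect recall, the
set in (\ref{e:null}) for $K_j^0(\good\rimp F^T)$ at $(r,m)$ is contained in
the one for $K_j^0\bigcirc^{m-t}F^T$ at $(r,t)$, so it is null. Finally,
$\neg K_j^0\neg\good$ holds at $(r,m)$ because the system maintains goodness.
Hence $B_jF^T$ holds.

\step{R1.} Let $c=E_r((x,l),k)$. The premises give $c\in X_i(r,m)$, and
$k\notin X_a(r,m)$ for $a\ne i,j$. As $l\ne i$, Lemma~\ref{l:origin} and (U)
show that, for every $t$,
\begin{equation}\label{e:noforge}
\text{if $c$ occurs in a member of $N_i(r,t)$, it occurs in a string that $i$
has received by time $t$.}
\end{equation}
Since $i$ is strictly nonforging, $X_i=N_i$, so $c$ occurs in a string that
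$i$ has received by time $m$.

By (D), $c$ occurs in a string sent by time $m$. Let $t+1\le m$ be the first
round in which some agent $a$ sends a string $y$ with $c\sqsubseteq_r y$. Then
$\new_a(y)$ holds at $(r,t)$, and $y\in X_a(r,t)$. By (D) and the choice of
$t$, $c$ occurs in no string received by time $t$. Since $i$ sends from $N_i$,
(\ref{e:noforge}) shows that $a\ne i$. Furthermore, Lemma~\ref{l:origin} gives
\begin{equation}\label{e:layers}
c\sqsubseteq_r E_r(s,h)\sqsubseteq_r y \quad\Longrightarrow\quad
s,h\in X_a(r,t).
\end{equation}
Taking $E_r(s,h)$ to be $c$ itself, we get $k\in X_a(r,t)\subseteq X_a(r,m)$.
Hence $a=j$.

It remains to show that $K_j(x\sqsubseteq y)$ holds at $(r,t)$. There is a
chain $x,\ (x,l),\ c,\ \dots,\ y$ in which each string comes from its
predecessor by a pairing or by an encryption in $r$. Let
$(r',t)\sim_j(r,t)$. The pairings are the same in $r'$. Each encryption in the
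chain is covered by (\ref{e:layers}), so by (b) it too is the same in $r'$.
Thus $x\sqsubseteq_{r'}y$, and $(j\said F)^T$ holds at $(r,m)$.
\end{proof}

\subsection{Subtleties in the Statement}\label{s:subtle}

HMP obtain nonforging agents by replacing $G_a$ with $N_a$ in the second of
the two clauses that define a Dolev-Yao agent, the clause about sending. Our
correction is to make the replacement in both clauses. Some correction is
necessary.

\begin{proposition}\label{p:counter}
There is a system in which an instance of {\rm R1} is not valid, although
{\rm(U)}, {\rm(D)}, {\rm(a)}, and {\rm(b)} hold, goodness is maintained, and
all agents are honest nonforging Dolev-Yao agents with no additional prior
information beyond guesses.
\end{proposition}

\begin{proof}
Fix an encoding that satisfies (U), such as a self-delimiting one with type
tags. There are agents $i$ and $j$, an adversary $e$, and a single run $r$,
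which is good and in which nothing is sent or received. Each initial state
holds the public keys and the agent's private key. Those of $i$ and $j$ also
hold a symmetric key $k$, as a guess. Every agent $a$ extracts from $G_a$.
The remaining hypotheses are trivial, as there is one run and no event. Each
of $K_a\varphi$, $K_a^0\varphi$, and $B_a\varphi$ is equivalent to $\varphi$.

The set of strings in which $k$ does not occur satisfies conditions 1--4 for
$e$, so $k\notin G_e(r,m)$. Hence $(i\believes j\key{k}i)^T$ holds. For any BAN
formula $F$, the set $G_i(r,m)$ contains $F^M$, $j$, and $k$, and therefore
$E_r((F^M,j),k)$. Hence $(i\sees\{F^j\}_k)^T$ holds. But $j$ has sent nothing,
so $(i\believes j\said F)^T$ fails.
\end{proof}

One may prefer to keep HMP's agents, and to say instead that an agent sees
only what has reached it.

\begin{proposition}\label{p:sees}
Suppose that $i\sees\msg$ is translated as
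\[
K_i\bigl(\extr_i(\msg^M)\land
\exists x,y\,([\msg^M]=x\land\recv_i(y)\land x\sqsubseteq y)\bigr),
\]
and that honesty refers to the resulting translation. Then
Theorem~\ref{t:main} remains true, and in part {\rm(iii)} agent $i$ may be
either nonforging or strictly nonforging.
\end{proposition}

\begin{proof}
We used $X_i=N_i$ only to show that $c$ occurs in a string received by $i$,
and this is now part of a premise. In R5--R7, the new conjunct passes from
premise to conclusion by the transitivity of $\sqsubseteq_r$. The arguments
for the other rules do not depend on how $\mathbf{sees}$ is translated.
\end{proof}

Neither repair can dispense with (D). To see this, modify the run of
Proposition~\ref{p:counter} so that $i$ receives $E_r((F^M,j),k)$ in round~1,
with no one sending it. Then R1 fails at time~1 under both repairs.

HMP state the rules for formulas $F$ and $F'$, which is why R5--R7 were
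immediate. In protocol analysis, one also applies them to nonces, keys, and
nested ciphertexts. This costs one further argument, which also proves
\cite[Proposition~1]{HMP}. It is the only place where we use (a).

\begin{proposition}\label{p:messages}
Theorem~\ref{t:main} and Proposition~\ref{p:sees} remain true if $F$ and $F'$
range over all BAN messages in {\rm R1}, {\rm R2}, and {\rm R5--R8}.
\end{proposition}

\begin{proof}
The arguments for R1, R2, R8, and the new conjunct in
Proposition~\ref{p:sees} never used that $F$ is a formula. R5 follows from
closure under projection.

For R6 and R7, we claim that $(r,m)\sim_i(r',m)$ implies
$X_i(r,m)=X_i(r',m)$. The intersection $Y$ of the two sets contains their
common starting strings and satisfies condition~2. By (a) and (b), a
decryption or encryption in $r$ that is applied to members of $Y$ is also one
in $r'$, so its result lies in $Y$. Minimality gives $X_i(r,m)\subseteq Y$, and
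the claim follows by symmetry.

Now suppose that the premises of R6 or R7 hold at $(r,m)$, and recall that
$k=k^{-1}$ in R6. By (\ref{e:null}), $B_i\varphi$ implies that $\varphi$ holds at
some point $(r',m)\sim_i(r,m)$. So $k^{-1}\in X_i(r',m)$ at one such point, and
by the claim at all of them. At each of them, the second premise gives
$E_{r'}(([F^M]_{r'},l),k)\in X_i(r',m)$. Decrypting and projecting, we get
$[F^M]_{r'}\in X_i(r',m)$.
\end{proof}

\section{Related Work}

The logic, the translation, and the statement that we correct are due to HMP
\cite{HMP}. They draw on the runs-and-systems framework \cite{FHMV}, on Moses
and Shoham's account of belief \cite{MS}, and on Abadi and Tuttle's semantics
for BAN logic \cite{AT}. As we recall, an earlier form of the translation
appears in Pucella's dissertation \cite{Puc}. We have not been able to compare
our argument with that treatment or with HMP's full version. Some of our
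steps, or the correction itself, may well be found there.

The two ideas behind our proof of R1 are familiar from protocol analysis.
Lemma~\ref{l:origin} is a version, for strings and ``from''-fields, of facts
that Paulson proves about his operators $\mathsf{parts}$, $\mathsf{analz}$, and
$\mathsf{synth}$ \cite{Pau}. The set of strings that its proof deletes is close
to the ideals of Thayer, Herzog, and Guttman \cite{THG}. Passing to the first
transmission of a ciphertext is the origination argument of strand spaces, as
in the unsolicited test of Guttman and Thayer \cite{GT}. What we add is to
apply the lemma to every layer of encryption around the ciphertext, as in
(\ref{e:layers}), so that it also yields the knowledge that $\mathbf{said}$
requires.

The message-meaning rule has caused difficulty before. HMP point out,
following Syverson and van Oorschot \cite{SvO}, that it fails in the
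Abadi--Tuttle semantics when encryptions are nested. The failure in
Proposition~\ref{p:counter} is of a different kind, as it involves no nesting
and no communication. Cohen and Dam \cite{CD} validate BAN logic in a semantics
that renames messages between possible worlds. Leu\c{s}tean and Macovei
\cite{LM} derive some BAN rules, using Lean, in a dynamic epistemic logic
inspired by HMP's. There, the link between a ciphertext and its sender is a
hypothesis of the deductive system, so their result does not give the theorem
considered here.

\section{Conclusion}

We have proved HMP's claims for R2--R9 as stated, refuted their claim for R1
as printed, and proved R1 under either of two small repairs, given unique
parsing and the assumption that whatever is received was sent. Probability
enters only through null sets, and Lemma~\ref{l:origin} is the only fact about
Dolev-Yao deduction that the theorem needs. HMP also mention a translation in
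which belief means knowledge with high probability. We have not treated it,
but the pointwise implications established above seem the natural place to
begin.

\end{document}
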